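\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{exmp}{Example}[section]
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\tr}{tr}

\title{A Short Proof of the Deterministic Policy Gradient Theorem With General State Transitions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider Markov decision processes whose next state is given sometimes by a deterministic map and sometimes by a density. The GDPG theorem of Cai, Pan and Tang states that the deterministic policy gradient of such a process exists for discount factors below an explicit threshold, and for all discount factors under either of two conditions. It also gives the gradient in closed form.

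We give a short, self-contained proof of all of these claims. We first show that the series defining the value function can be differentiated term by term in the state. We then use the performance difference identity to reduce differentiability in the policy parameter to continuity. Finally, we handle the eigenvalue condition by an elementary trace argument. No classification of trajectories is needed, and the proof covers trajectories that never repeat, which the original argument does not control.
\end{abstract}

\section{Introduction}

Policy gradient methods are a standard approach to reinforcement learning with continuous actions. For deterministic policies they rest on the theorem of Silver et al.\ \cite{silver}, which requires a transition density that is smooth in the action. A deterministic transition has no density. Cai, Pan and Tang \cite{cpt} therefore study mixtures of a deterministic map and a density, and their main result, the GDPG theorem \cite[Theorem 2]{cpt}, extends the gradient formula to this setting.

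Their proof differentiates the Bellman equation and unrolls it infinitely often, once in the state and once in the parameter. To obtain convergence, it sorts the states by whether a trajectory visits them never, once or infinitely often. The last case is treated with an eigenvalue bound and the Jordan normal form. A further computation identifies the result with the formula of \cite{silver}.

This route also leaves two points open. It differentiates the value function before that function is known to be differentiable. Moreover, it proves convergence only for the contribution of each fixed state. On a trajectory that never repeats, each contribution has at most one term, and the sum over the trajectory still has to be bounded. This suggests a question:\\
{\em Can the whole theorem be proved directly, without examining where trajectories go?}

We show that it can. The proof has three parts:
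\begin{itemize}
\item First, a finite recursion shows that the value function of one fixed policy is continuously differentiable if $\gamma\lambda<1$. Here $\gamma$ is the discount factor and $\lambda$ is the growth rate of products of weighted Jacobians.
\item Second, one identity turns this into the existence and the form of the policy gradient. It replaces the unrolling in the parameter and the final matching computation.
\item Third, each hypothesis of the GDPG theorem implies $\gamma\lambda<1$. For two of them this is a one-line norm bound. For the eigenvalue condition it takes half a page of linear algebra, which we give in full.
\end{itemize}
Only textbook analysis and linear algebra are assumed. Section \ref{related} gives the sources of the ideas.

\section{Preliminaries}

The states form a set $\cS\subseteq\mathbb{R}^n$ and the actions a set $\cA\subseteq\mathbb{R}^m$. So that derivatives make sense, each is open or is the closure of a Lipschitz domain, such as a box. Action $a$ in state $s$ earns the reward $r(s,a)$. The next state is $T(s,a)\in\cS$ with probability $f(s,a)$, and is otherwise drawn from a density $p(\cdot|s,a)$. The initial state has an arbitrary law $p_0$. Discount factors lie in $[0,1)$, since for $\gamma=1$ even $r\equiv1$ has infinite return.

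We fix a policy parameter $\theta$ and let $\eta$ range over a small open ball $B$ around it. Gradients are columns and Jacobians are transposed to match, so that $\nabla(u\circ T)=\nabla T\,(\nabla u)\circ T$. We write $\|\cdot\|$ for the Euclidean norm and its operator norm, $\|\cdot\|_\infty$ for the supremum norm, and $C_b^1$ for the bounded $C^1$ functions with bounded gradient. For a bounded measurable function $u$ on $\cS$, put
\[
(Ku)(s,a)=\int_{\cS}p(s'|s,a)u(s')\,ds',\qquad Pu=f\cdot(u\circ T)+(1-f)Ku .
\]
For the policy $\mu_\eta:\cS\to\cA$, let $(P_\eta u)(s)=(Pu)(s,\mu_\eta(s))$ and $r_\eta(s)=r(s,\mu_\eta(s))$. Since $\|P_\eta u\|_\infty\le\|u\|_\infty$, the operator $I-\gamma P_\eta$ has the inverse $R_\eta=\sum_{t\ge0}\gamma^tP_\eta^t$. The value function, the Q-function, the objective and the discounted state distribution are given by
\[
V_\eta=R_\eta r_\eta,\quad Q_\eta=r+\gamma PV_\eta,\quad
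J(\mu_\eta)=\int V_\eta\,dp_0,\quad \int u\,d\rho_\eta=\int R_\eta u\,dp_0 .
\]
We treat $\rho_\eta$ as a measure, because it may have no density.

The standing regularity assumptions are the following.
\begin{itemize}
\item[(R1)] $r$, $f$ and $T$ are $C^1$ with bounded gradients, and $r$ is bounded.
\item[(R2)] $(\eta,s)\mapsto\mu_\eta(s)$ is $C^1$ with bounded gradient on $B\times\cS$.
\item[(R3)] $p(s'|s,a)$ is $C^1$ in $(s,a)$, and $\int\|\nabla_{s,a}p(s'|s,a)\|\,ds'$ is bounded. For bounded continuous $u$, the function $Ku$ is $C^1$ and may be differentiated under the integral sign.
\end{itemize}
By the product rule, $u\in C_b^1$ implies $Pu\in C_b^1$, with gradient in $(s,a)$
\begin{equation}\label{product}
\nabla Pu=f\,\nabla T\,(\nabla u)\circ T
+\Big[(u\circ T-Ku)\nabla f+(1-f)\int_{\cS}\nabla p(s'|\cdot)\,u(s')\,ds'\Big].
\end{equation}
The bracket contains no derivative of $u$, and is bounded by a constant times $\|u\|_\infty$.

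\subsection{Why are these the right assumptions?}

Assumption (R1) is explicit in \cite{cpt}. Assumptions (R2) and (R3) spell out what is used tacitly in \cite[Appendix C]{cpt}, where $\mu_\theta(s)$ and $p(s'|s,\mu_\theta(s))$ are differentiated in both $s$ and $\theta$, under integral signs. If $\cS$ is compact, as in \cite{silver}, only a compact set of actions matters near $\theta$. Both assumptions then follow from the continuity of $\mu$, $p$ and their gradients. Two examples show that the theorem is false if either assumption is simply omitted. In both, $T(s,\mu_\theta(s))$ is constant in $s$, so all the other hypotheses of Theorem \ref{gdpg} below hold.

\begin{exmp}
Let $\cS=\cA=\mathbb{R}$, $f\equiv1$, $T\equiv0$, $r(s,a)=\cos a$ and $\mu_\theta(s)=\theta s$, and let $p_0$ be the standard Cauchy law. Here (R2) fails, and $J(\mu_\theta)=e^{-|\theta|}+\gamma/(1-\gamma)$ has no derivative at $0$.
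\end{exmp}

\begin{exmp}
Let $\cS=\cA=[-1,1]$, $f\equiv\frac12$, $T(s,a)=a$, $r(s,a)=s$, $\mu_\theta\equiv\theta$ and $p(s'|s,a)=(1+|s|s')/2$. Here (R3) fails. Substitution in the Bellman equation verifies that
\[
V_\theta(s)=s+\tfrac{\gamma}{6}|s|+\tfrac{\gamma}{2(1-\gamma)}\big(\theta+\tfrac{\gamma}{6}|\theta|+\tfrac{\gamma}{12}\big),
\]
so $J(\mu_\theta)$ has no derivative at $0$ when $\gamma>0$.
\end{exmp}

\section{The Deterministic Part of the Transition}

By \eqref{product}, derivatives are carried from one step to the next only by the deterministic part of the transition. To measure their growth, define
\[
F(s)=T(s,\mu_\theta(s)),\qquad M(s)=f(s,\mu_\theta(s))\,\nabla F(s),
\]
\[
G_t(s)=M(s)M(F(s))\cdots M(F^{t-1}(s)),\qquad g_t=\sup_s\|G_t(s)\|,
\]
with $G_0=I$. The function $M$ is bounded and $g_{t+k}\le g_tg_k$. By Fekete's lemma, the limit
\[
\lambda=\lim_{t\to\infty}g_t^{1/t}
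\]
exists, and $\lambda\le g_1$.

\begin{lemma}\label{value}
If $\gamma\lambda<1$, then $V_\theta\in C_b^1$.
\end{lemma}

The reason is that the gradient of $P_\theta^tr_\theta$ is at most a constant times $g_0+\dots+g_t$, which is summable against $\gamma^t$. Appendix A has the details. Regularity of this single value function is all that the policy gradient requires.

\begin{theorem}\label{criterion}
If $\gamma\lambda<1$, then $\eta\mapsto J(\mu_\eta)$ is differentiable at $\theta$, and
\begin{equation}\label{dpg}
\nabla_\theta J(\mu_\theta)=\int_{\cS}\nabla_\theta\mu_\theta(s)\,\nabla_aQ_\theta(s,a)|_{a=\mu_\theta(s)}\,\rho_\theta(ds),
\end{equation}
where
\begin{equation}\label{gradq}
\begin{split}
\nabla_aQ_\theta={}&\nabla_ar+\gamma f\,\nabla_aT\,(\nabla V_\theta)\circ T
+\gamma(1-f)\int_{\cS}\nabla_ap(s'|\cdot)\,V_\theta(s')\,ds'\\
&+\gamma\,(V_\theta\circ T)\,\nabla_af-\gamma\,(KV_\theta)\,\nabla_af .
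\end{split}
\end{equation}
\end{theorem}

The proof, in Appendix B, writes $J(\mu_\eta)-J(\mu_\theta)=(\eta-\theta)^\top H(\eta)$. Here $H(\eta)$ is itself the discounted return of a continuous reward, and is therefore continuous.

\section{Policy Gradients With General State Transitions}

We now state the theorem of \cite{cpt}. Let $c$ be the supremum over $s$ of the largest absolute entry of $\nabla F(s)$, and let $\bar f=\sup_sf(s,\mu_\theta(s))$. In our notation, their two conditions read as follows, with $1/0=\infty$.

\medskip
{\bf Condition A.1}: $\bar f\le 1/(nc)$.

{\bf Condition A.2}: Every product $M(s_0)\cdots M(s_{t-1})$, with $t\ge1$ and $s_0,\dots,s_{t-1}\in\cS$, has all its eigenvalues in $[-1,1]$.

\begin{theorem}[The GDPG Theorem \cite{cpt}]\label{gdpg}
Let $\gamma\in[0,1)$. Suppose that $\gamma<1/(nc\bar f)$, or that Condition A.1 holds, or that Condition A.2 holds. Then the policy gradient exists at $\theta$ and is given by \eqref{dpg} and \eqref{gradq}.
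\end{theorem}

Appendix C proves this by checking that $\gamma\lambda<1$ in each case. Since $\nabla_\theta f(s,\mu_\theta(s))=\nabla_\theta\mu_\theta(s)\nabla_af$, inserting \eqref{gradq} into \eqref{dpg} gives exactly the five-term closed form of \cite{cpt}. The case $f\equiv1$ gives their theorem for deterministic transitions \cite[Theorem 1]{cpt}, which thus needs no separate proof. The three hypotheses are imposed only at $\theta$. This matters because Conditions A.1 and A.2 can be destroyed by an arbitrarily small change of the parameter.

\section{Related Work}\label{related}

The only earlier proof of Theorem \ref{gdpg} that we know is that of \cite{cpt}. The same authors later treat deterministic transitions by the same method, with the added assumption that each trajectory visits finitely many states \cite{dvpg}.

The first equality in \eqref{difference} below is the performance difference identity of Kakade and Langford \cite{kl}. Deriving gradient formulas from such identities is a known idea, used for deterministic policies by Tomczak et al.\ \cite{tomczak}. Bhandari and Russo \cite{br} give a short proof of a general policy gradient theorem under differentiability conditions on the Bellman objective and the state distribution. In the present problem, differentiability is the thing to be proved. Continuity of the state distribution is used for stochastic policies in continuous time in \cite{hernandez}. Closest in plan is the work of Wang, Herbert and Gao \cite{whg}. For deterministic dynamics, they compare the discount factor with a Lyapunov exponent to get regularity in the state, and transfer it to the parameter by the performance difference identity. They obtain H\"older and Lipschitz estimates, whereas we need a derivative and allow mixed transitions. The estimate behind Lemma \ref{value} is of the type introduced by Doeblin and Fortet \cite{df}.

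That Condition A.2 implies $\lambda\le1$ also follows from the Berger--Wang formula for the joint spectral radius \cite{bw}, so we do not claim this implication as new. We prove it directly, without extremal norms, Burnside's theorem or a reduction to irreducible blocks. The ingredients are classical. Bounding a matrix semigroup through its traces, and Levitzki's theorem on products of nilpotent matrices, can be found in \cite{rr}. Related trace and linear dependence arguments appear in \cite{breuillard}, and inequality \eqref{saving} resembles one of Bochi \cite{bochi}.

\section{Conclusion}

The three cases of the GDPG theorem are instances of the one inequality $\gamma\lambda<1$. Under it, the value function can be differentiated term by term in the state, and the policy gradient follows from the performance difference identity and continuity. The rate $\lambda$ is a worst case over all starting states. It would be interesting to know when an average over the states that the policy visits can take its place.

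\appendix

\section{Proof of Lemma \ref{value}}

\begin{proof}
Let $u_t=P_\theta^tr_\theta$, so that $V_\theta=\sum_t\gamma^tu_t$. Each $u_t$ lies in $C_b^1$, and $\|u_t\|_\infty\le\|r\|_\infty$. Substituting $a=\mu_\theta(s)$ and using \eqref{product} with the chain rule, we get
\[
\nabla u_t=M\,(\nabla u_{t-1})\circ F+e_t\qquad(t\ge1),
\]
where $e_t$ comes from the bracket. Put $e_0=\nabla u_0$. Then $\|e_t\|_\infty\le C$ for a constant $C$ independent of $t$. By induction, $\nabla u_t=\sum_{k=0}^tG_k\,(e_{t-k}\circ F^k)$. Hence
\[
\sum_{t\ge0}\gamma^t\|\nabla u_t\|_\infty\le C\sum_{t\ge0}\gamma^t\sum_{k=0}^tg_k=\frac{C}{1-\gamma}\sum_{k\ge0}\gamma^kg_k,
\]
which is finite by the root test. The series for $V_\theta$ and its series of gradients both converge uniformly, so $V_\theta\in C_b^1$.
\end{proof}

\section{Proof of Theorem \ref{criterion}}

\begin{proof}
By Lemma \ref{value} and \eqref{product}, the function $Q_\theta=r+\gamma PV_\theta$ lies in $C_b^1$ and satisfies \eqref{gradq}. So the functions
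\[
q(\eta,s)=\nabla_\eta\big[Q_\theta(s,\mu_\eta(s))\big],\qquad
h_\eta(s)=\int_0^1q(\theta+\tau(\eta-\theta),s)\,d\tau
\]
are bounded and continuous in $(\eta,s)$, and $h_\theta$ is the integrand of \eqref{dpg}. We have $(I-\gamma P_\eta)V_\eta=r_\eta$ and $r_\eta+\gamma P_\eta V_\theta=Q_\theta(\cdot,\mu_\eta(\cdot))$, and the latter equals $V_\theta$ when $\eta=\theta$. Therefore
\begin{equation}\label{difference}
(I-\gamma P_\eta)(V_\eta-V_\theta)=Q_\theta(\cdot,\mu_\eta(\cdot))-Q_\theta(\cdot,\mu_\theta(\cdot))=(\eta-\theta)^\top h_\eta .
\end{equation}
Apply $R_\eta$ and integrate against $p_0$:
\[
J(\mu_\eta)-J(\mu_\theta)=(\eta-\theta)^\top H(\eta),\qquad
H(\eta)=\sum_{t\ge0}\gamma^t\int P_\eta^th_\eta\,dp_0 .
\]
Since $H(\theta)$ is the right side of \eqref{dpg}, it remains to see that $H$ is continuous.

If $w_\eta(s)$ is bounded and continuous in $(\eta,s)$, then so is $(P_\eta w_\eta)(s)$. The deterministic term is a product of compositions of continuous functions. For the other term, let $(\eta_k,s_k)\to(\eta,s)$. The densities $p(\cdot|s_k,\mu_{\eta_k}(s_k))$ converge pointwise to the density $p(\cdot|s,\mu_\eta(s))$, and hence in $L^1$ by Scheff\'e's lemma. Also $w_{\eta_k}\to w_\eta$ pointwise and boundedly, so the integrals converge.

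By induction, each $(P_\eta^th_\eta)(s)$ is continuous in $(\eta,s)$ and bounded by $\|q\|_\infty$. Dominated convergence now shows that $H$ is continuous.
\end{proof}

\section{Proof of Theorem \ref{gdpg}}

\begin{proof}
By Theorem \ref{criterion}, it suffices to show that $\gamma\lambda<1$. An $n\times n$ matrix with entries in $[-c,c]$ has norm at most $nc$, so $\lambda\le g_1\le nc\bar f$. This settles the first two cases.

Now assume Condition A.2. We show that $\lambda\le1$. Let $\Sigma$ consist of $I$ and all finite products of the matrices $M(s)$. Then $|\tr W|\le n$ for every $W\in\Sigma$. The linear span $\cE$ of $\Sigma$ is an algebra, and
\[
\cN=\{N\in\cE:\ \tr(NX)=0\text{ for all }X\in\cE\}
\]
is an ideal in it. Each $N\in\cN$ has $\tr N^k=0$ for all $k\ge1$, and so is nilpotent. We need two facts.

\emph{(i) Every $W\in\Sigma$ lies within a fixed distance $D>0$ of $\cN$.} Choose a basis $U_1,\dots,U_d$ of $\cE$ from $\Sigma$. Both $\max_j|\tr(XU_j)|$ and $\operatorname{dist}(X,\cN)$ define norms on the finite-dimensional space $\cE/\cN$, so they are equivalent. The first is at most $n$ on $\Sigma$.

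\emph{(ii) Any product of $n$ elements of $\cN$ is zero.} Suppose that $N_n\cdots N_1v\ne0$. The $n+1$ vectors $v_i=N_i\cdots N_1v$, $0\le i\le n$, are nonzero and linearly dependent, so some $v_i$ equals a combination $\sum_{j>i}b_jv_j$ of later ones. Thus $v_i$ is fixed by $\sum_{j>i}b_jN_j\cdots N_{i+1}$. This matrix belongs to $\cN$ and is nilpotent, a contradiction.

Split $G_{nt}(s)=W_1\cdots W_n$ into blocks of length $t$, so that $W_i\in\Sigma$ and $\|W_i\|\le g_t$. By (i), choose $N_i\in\cN$ with $\|W_i-N_i\|\le D$. By (ii), $G_{nt}(s)=W_1\cdots W_n-N_1\cdots N_n$. Changing one factor at a time gives
\begin{equation}\label{saving}
g_{nt}\le nD\,(g_t+D)^{n-1}.
\end{equation}
Take $t$-th roots and let $t\to\infty$. Then $\lambda^n\le\max(1,\lambda)^{n-1}$, which forces $\lambda\le1$.
\end{proof}

\paragraph{Remark.} Condition A.2 ranges over all sequences of states, as it does in \cite{cpt}. The theorem remains true if the condition is assumed only along trajectories $s_{i+1}=F(s_i)$. For this extension alone we quote \cite[Theorem 1.2]{oregon}: there are an integer $L\ge1$ and constants $C>0$ and $\delta\in(0,1)$, depending only on $n$, such that all nonzero real $n\times n$ matrices $W_1,\dots,W_L$ satisfy
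\[
\|W_1\cdots W_L\|\le C\prod_{k=1}^L\|W_k\|\cdot\max_{i\le j}\left(\frac{\operatorname{spr}(W_i\cdots W_j)}{\|W_i\|\cdots\|W_j\|}\right)^{\delta},
\]
where $\operatorname{spr}$ is the spectral radius. Applied to the $L$ blocks of a nonzero $G_{Lt}(s)$, this gives $g_{Lt}\le C\max(1,g_t)^{L-\delta}$. Hence again $\lambda\le1$, and Theorem \ref{criterion} applies.

\end{document}
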